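# Rank, Contrast and the Number of Measurements in Poisson Compressive Design

Claude

*Autonomous unpublished manuscript*

**Abstract**—Under Gaussian noise, a linear measurement design of rank $r$ can be replaced by $r$ measurements with no loss of information. We determine what replaces this rule under Poisson noise. Consider a design of rank $r$ on a compact convex set of signals, over which the mean of each count varies by a factor of at most $R$. A random choice of $\tilde O(Rr/\varepsilon)$ of its rows, with adjusted exposures and at most $1+\varepsilon$ times the expected light, retains in expectation all but $\delta$ nats of the information about any label, for any source. The dependence on $\delta$ is polylogarithmic. A fixed choice of $\tilde O(Rr^2/\varepsilon^2)$ rows, with the same light, loses nothing for all sources and labels at once. Both counts are optimal up to logarithmic factors when $R$ lies between a constant and an exponential in $r$, and $\varepsilon$ is small but at least $1/r$ or $1/\sqrt r$, respectively. For log-concave classes, a bottleneck parameter $\beta>0$ bounds the count independently of the rank, at a small additive loss in the objective. We also prove that, on a convex signal set, one Poisson or Gaussian design is at least as informative as another for every source and label exactly when its Fisher information is at least as large everywhere.

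**Index Terms**—Poisson channel, projection design, information bottleneck, binary masks, less noisy channels, compressive sensing

## 1 Introduction

A compressive photon-counting instrument passes light through a sequence of masks and records one count per mask [2]. The counts are used to classify the signal, to recover it, or both. A basic design question is how many masks are needed.

Mutual information is a common design criterion [3], [4]. Wang *et al.* [1] proposed an information-theoretic metric (ITM) that weighs label information against signal information through a parameter $\beta$. For Gaussian measurements they related $\beta$ to the rank of the optimal matrix, and noted that the rank is the number of measurements needed. For Poisson measurements they observed similar behavior experimentally and again truncated the matrix to its rank, but had no theorem to support this.

The Gaussian argument does not carry over. With white Gaussian noise, a matrix $\Phi$ matters only through $\Phi^T\Phi$, so its rows can be recombined freely. The noise in a photon count depends on the signal, and adding two counts generally destroys information.

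Earlier Poisson results address particular tasks. Error bounds are known for sparse recovery [5], [6]. Binary masks have been optimized for the variance of linear estimators [7] and for Fisher information [8]. The effect of merging outcomes into a few counters has been studied for hypothesis tests [9], [10]. These results do not control the ITM for general source statistics.

In this paper we show that the number of measurements is governed by the rank $r$ together with the *contrast* $R$, the largest factor by which the mean of a count varies over the signal set. Up to logarithmic factors, and with a fraction $\varepsilon$ of extra light:

- $Rr/\varepsilon$ randomly chosen rows match a given design on each source, in expectation and up to a small additive error (Theorem 2).
- $Rr^2/\varepsilon^2$ fixed rows match it on all sources simultaneously (Theorem 3).
- Neither count can be improved in the parameter ranges of Theorem 4, even by matrices unrelated to the given design.

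The upper bounds hold at every photon level and can be met with binary masks when the pixels have contrast at most $R$. For log-concave classes, Theorem 5 gives a count of order $1/\beta$, up to logarithms, that involves neither the rank nor the dimension. It is a rigorous counterpart of the Poisson observation in [1].

Section 2 states the problem. Section 3 derives a comparison theorem from a gradient formula and describes a design procedure. Section 4 presents the bounds on the number of measurements, and Section 5 concludes. All proofs are in the Appendix.

## 2 Framework for Photon-Counting Measurements

### 2.1 Problem Statements

Let $K\subset\mathbb R^n_+$ be compact and convex. A *source* is a pair $(X,Y)$ with $Y\in K$. The label $X$ is arbitrary and may equal $Y$. A *design* is a nonnegative matrix $\Phi$ whose rows satisfy $\phi_j^Ty>0$ on $K$; the empty design is allowed. Given $(X,Y)$, the counts are independent, with

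$$\tilde Y_j\sim\mathrm{Pois}(\phi_j^TY).\tag{1}$$

A dark current proportional to exposure is represented by a constant coordinate of $Y$. The *rank* and *contrast* of $\Phi$ on $K$ are

$$\dim\mathrm{span}\{\Phi y:y\in K\}\qquad\text{and}\qquad\max_j\ \max_{y,y'\in K}\frac{\phi_j^Ty}{\phi_j^Ty'}.$$

If the contrast is at most $R$, we write

$$\phi_j=w_ja_j,\qquad w_j>0,\qquad 1\le a_j^Ty\le R\ \text{ on }K.\tag{2}$$

Multiplying a row by $t_j\ge0$ changes its exposure, and $t_j=0$ removes it. An *$(m,\varepsilon)$-reweighting* of $\Phi$ is a random design $\Phi'$ with rows $t_j\phi_j$, independent of the source, such that

$$\#\{j:t_j\ne0\}\le m\ \text{ almost surely},\qquad\mathbb E\,t_j\le1+\varepsilon\ \text{ for every }j.$$

The expected photon count and acquisition time then grow by a factor of at most $1+\varepsilon$. We write $\tilde Y'$ for the output of $\Phi'$, and evaluate its information for the realized matrix.

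### 2.2 Mutual Information Metrics

Logarithms are natural unless marked. The metric of [1] is

$$\mathcal{ITM}(\Phi,\beta)=I(X;\tilde Y)-\beta I(Y;\tilde Y).$$

For bounded $f$, we also use $\mathrm{mmse}(f|\tilde Y)=\mathbb E\,(f(Y)-\mathbb E[f(Y)|\tilde Y])^2$.

We say that $\Phi'$ *dominates* $\Phi$ if $I(X;\tilde Y')\ge I(X;\tilde Y)$ for every source on $K$. The letters $c$ and $C$ denote positive absolute constants.

### 2.3 Connections to Channel Comparison and Sparsification

Domination is the less noisy order of Körner and Marton [11]. For finite channels it has a concavity criterion [12] and a $\chi^2$ criterion [13], and it is preserved under products [14]. Theorem 1 is the counterpart for Poisson and Gaussian measurements, and those results suggest it if the exposure is cut into short slots. Scalar Poisson and Gaussian channels were compared in total variation in [15].

A single information matrix of rank $r$ can be approximated with about $r/\varepsilon^2$ rows [16], [17], and about $r/\varepsilon$ rows suffice for classical A-optimal design [18]. We borrow leverage sampling [16], its ridge version [19], and sequential resampling [20]. The additional difficulty here is that no single matrix determines the information.

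## 3 Gradients with Respect to Exposure

### 3.1 The Gradient and a Comparison Theorem

In this subsection a design $\mathcal D=(\Phi,\Gamma)$ may also have Gaussian outputs $\Gamma Y+\mathcal N(0,I)$. At exposure $t$ it becomes $(t\Phi,\sqrt t\,\Gamma)$. Define

$$\Psi_{\mathcal D}(y)=\sum_j\phi_j^Ty\log\phi_j^Ty+\tfrac12\|\Gamma y\|^2,\qquad F_{\mathcal D}(y)=\sum_j\frac{\phi_j\phi_j^T}{\phi_j^Ty}+\Gamma^T\Gamma.$$

The matrix $F_{\mathcal D}$ is both the Fisher information and the Hessian of $\Psi_{\mathcal D}$.

Suppose that $\tilde Y$ collects the outputs of several designs, one of which is $\mathcal D$ at exposure $t>0$. The identities of Guo, Shamai and Verdú [21], [22] give

$$\frac{\partial}{\partial t}I(X;\tilde Y)=\mathbb E\,\Psi_{\mathcal D}(\mathbb E[Y|X,\tilde Y])-\mathbb E\,\Psi_{\mathcal D}(\mathbb E[Y|\tilde Y]).\tag{3}$$

**Theorem 1.** *For designs $\mathcal D$ and $\mathcal D'$, the following are equivalent:*

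*(a) $\mathcal D'$ dominates $\mathcal D$ on $K$.*

*(b) $h^TF_{\mathcal D'}(y)h\ge h^TF_{\mathcal D}(y)h$ for all $y\in K$ and $h\in K-K$.*

*They imply $\mathrm{mmse}(f|\tilde Y')\le\mathrm{mmse}(f|\tilde Y)$ for every source and every bounded $f$.*

**Corollary 1.** *Suppose $0<\underline\mu_j\le\phi_j^Ty\le\overline\mu_j$ on $K$. Then the Poisson design $\Phi$ dominates $\Phi Y+\mathcal N(0,\mathrm{diag}\,\overline\mu)$ and is dominated by $\Phi Y+\mathcal N(0,\mathrm{diag}\,\underline\mu)$.*

Corollary 1 has no error term, even when most counts are zero.

### 3.2 A Randomized Design Procedure

The inputs are a design of the form (2), numbers $\varepsilon,\delta\in(0,1]$ and $D\ge1$, and a positive semidefinite matrix $S$ that describes the spread of the signal. For each integer $M\ge1$, put

$$q_M=8+\lceil4\log_2(M/\delta)\rceil,\qquad\gamma_M=2^{14}q_M^2RD/M.$$

Let $m$ be the least integer such that $\gamma_M\le1$ for all $M>m$ and $\sum_{M>m}8\gamma_M/M\le\log(1+\varepsilon)$. Then

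$$m\le C\,\frac{RD}{\varepsilon}\log^2\frac{2RD}{\varepsilon\delta}.\tag{4}$$

The procedure is as follows.

1) Let $M$ be the current number of rows. From the current weights, compute
$$b_j=\sqrt{w_j/R}\;S^{1/2}a_j,\qquad A=I+\sum_jb_jb_j^T,\qquad\lambda_j=b_j^TA^{-1}b_j.$$
2) Stop if $M\le m$ or $\sum_j\lambda_j>D$.
3) Choose $i$ uniformly among the rows with $\lambda_i\le2D/M$. There are at least $M/2$ of them.
4) With probability $1/2$, delete row $i$. Otherwise multiply $w_i$ by $2+\gamma_M$. Return to Step 1.

## 4 Theoretical Analysis

We first consider designs that perform well on each source.

**Theorem 2.** *Let $\Phi$ have rank at most $r$ and contrast at most $R$ on $K$, and let $\varepsilon,\delta\in(0,1]$. There is an $(m,\varepsilon)$-reweighting, not depending on the source, with*

$$m\le C\,\frac{Rr}{\varepsilon}\log^2\frac{2Rr}{\varepsilon\delta},$$

*such that every source on $K$ satisfies*

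$$\mathbb E\,I(X;\tilde Y')\ge I(X;\tilde Y)-\delta,\qquad\mathbb E\,I(Y;\tilde Y')\le(1+\varepsilon)I(Y;\tilde Y).\tag{5}$$

*Moreover, $\mathbb E\,\mathrm{mmse}(f|\tilde Y')\le\mathrm{mmse}(f|\tilde Y)+3\sqrt\delta$ for every $f:K\to[0,1]$.*

The first inequality in (5) includes the case $X=Y$. The expected loss in the ITM is therefore at most $(1-\beta)\delta$ for $\beta\le0$, and at most $\delta+\varepsilon\beta I(Y;\tilde Y)$ for $\beta>0$.

We next require one matrix to serve all sources, with no additive loss.

**Theorem 3.** *Under the same assumptions, there is an $(m,\varepsilon)$-reweighting with*

$$m\le C\,\frac{Rr^2}{\varepsilon^2}\log\frac{2R}{\varepsilon}$$

*such that every realization $\Phi'$ dominates $\Phi$, is dominated by $(1+\varepsilon)\Phi$, and satisfies $\mathbf 1^T\Phi'y\le(1+\varepsilon)\mathbf 1^T\Phi y$ on $K$.*

The lower bounds apply to arbitrary nonnegative matrices, including those tailored to the source.

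**Theorem 4.** *There is an absolute constant $c>0$ with the following property. Let $71\le R\le e^{cr}$ and $\varepsilon\le c$. In each case below there are $n$, $K$ and a design $\Phi=\tau I_n$, of rank at most $r$ and contrast at most $R$ on $K$, for which the statement holds.*

*(a) If $\varepsilon\ge1/r$, there is a finitely supported $Y\in K$ such that any random design with at most $m$ rows and*
$$\mathbb E\,\mathbf 1^T\Phi'Y\le(1+\varepsilon)\,\mathbb E\,\mathbf 1^T\Phi Y,\qquad\mathbb E\,I(Y;\tilde Y')\ge I(Y;\tilde Y)-\varepsilon r$$
*has $m\ge cRr/\varepsilon$.*

*(b) If $\varepsilon\ge1/\sqrt r$, any design that dominates $\Phi$ and satisfies $\mathbf 1^T\Phi'y\le(1+\varepsilon)\mathbf 1^T\Phi y$ on $K$ has at least $cRr^2/\varepsilon^2$ rows.*

Finally, a bottleneck can take the place of the rank assumption.

**Theorem 5.** *Let $X$ take $L\ge2$ values, each with probability at least $\pi_0$, and let the law of $Y$ in each class be log-concave and supported in $K$. Let $\Phi$ have contrast at most $R$ on $K$, and let $\beta,\varepsilon\in(0,1]$. There is an $(m,\varepsilon)$-reweighting with*

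$$m\le C\,m_0\log^2(2m_0),\qquad m_0=\frac{R\log L}{\pi_0\,\beta\,\varepsilon^2},$$

*such that $\mathbb E\,\mathcal{ITM}(\Phi',\beta)\ge\mathcal{ITM}(\Phi,\beta)-3\varepsilon\log L$.*

### 4.1 Discussion

The rank alone does not determine the number of Poisson measurements. Taking $R=e^{cr}$ in Theorem 4(a) gives a source of dimension at most $r$ that needs exponentially many of them. The reason is that a count is most precise when it is dark, and exponentially many masks can each be dark for a different signal. Theorems 2 and 3 show that this effect costs at most a factor $R$, up to logarithms.

The results also justify binary masks. A gray mask $g\in[0,1]^n$ is the time average of its level sets $\mathbf 1\{g>s\}$, $0\le s<1$. Recording a separate count for each distinct level set takes the same time, and the sum of these counts reproduces the gray measurement. The binary design therefore dominates the gray one. If $K$ spans $r$ dimensions and each pixel has contrast at most $R$, then every design has rank at most $r$ and contrast at most $R$. Theorem 2 then matches the information of any gray design, up to $\delta$ in expectation, with $\tilde O(Rr/\varepsilon)$ binary masks and $1+\varepsilon$ times the expected acquisition time. Theorem 3 gives a fixed binary design that dominates it.

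The designs use unequal exposure times, as in [2], [7]. They preserve budgets that are linear in exposure, which the quadratic energy constraint of [1] is not. They compress a given design, optimal or otherwise, and do not locate the optimum. We have not optimized the constants, and we do not claim that Theorem 5 is tight.

## 5 Conclusions

Poisson and Gaussian designs are ordered, for all sources on a convex set, by their Fisher information. In the ranges of Theorem 4, the worst-case number of Poisson measurements needed to match a design is $Rr/\varepsilon$ for one source and $Rr^2/\varepsilon^2$ for all sources, up to logarithmic factors. For log-concave classes at bounded contrast, the bottleneck parameter gives a bound that is independent of dimension.

## Appendix A: Proofs of Theorems

Write $\ell(u,v)=u\log(u/v)-u+v$ for the relative entropy between Poisson laws. It is jointly convex, and

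$$\frac{(u-v)^2}{2\max(u,v)}\le\ell(u,v)\le\frac{(u-v)^2}{v}.\tag{6}$$

**Proof of Theorem 1 and Corollary 1.** For a bounded scalar input $\Lambda$, [21] and [22] give

$$\frac d{dt}I(\Lambda;N_t)=\mathbb E\,\psi(\Lambda)-\mathbb E\,\psi(\mathbb E[\Lambda|N_t]).\tag{7}$$

Here $\psi(x)=x\log x$ if $N_t\sim\mathrm{Pois}(t\Lambda)$, and $\psi(x)=x^2/2$ if $N_t=\sqrt t\Lambda+\mathcal N(0,1)$.

Give each row its own exposure. Apply (7) to one row conditionally on the other outputs, and again conditionally on the other outputs and $X$. Since $I(X;\tilde Y)=I(Y;\tilde Y)-I(Y;\tilde Y|X)$, subtraction gives the partial derivative for that row. The partial derivatives are bounded, and they are continuous by dominated convergence. Summing over the rows of $\mathcal D$ proves (3).

Condition (b) says that $\Psi=\Psi_{\mathcal D'}-\Psi_{\mathcal D}$ is convex on $K$. Observe $\mathcal D'$ at exposure $t$ together with $\mathcal D$ at exposure $1-t$, and call the output $O_t$. By (3) and Jensen's inequality,

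$$\frac d{dt}I(X;O_t)=\mathbb E\,\Psi(\mathbb E[Y|X,O_t])-\mathbb E\,\Psi(\mathbb E[Y|O_t])\ge0,$$

because both conditional means lie in $K$. A design at exposure $t$ carries $O(t)$ nats, so $I(X;O_t)$ is continuous at the endpoints. This proves (a).

Conversely, let $X=Y$ equal $u$ with probability $p$ and $v$ otherwise. As $p\to0$, $I(X;\tilde Y)/p$ tends to the relative entropy between the two output laws. This equals $\Psi_{\mathcal D}(u)-\Psi_{\mathcal D}(v)-\nabla\Psi_{\mathcal D}(v)^T(u-v)$. Thus (a) places $\Psi$ above its tangent planes on $K$, which gives (b).

For the MMSE, normalize so that $|f|\le1$ and $\mathbb Ef(Y)=0$. Let $X\in\{\pm1\}$ satisfy $\mathbb E[X|Y]=\theta f(Y)$, with $0<\theta\le1$. The power series of the binary entropy gives

$$0\le\frac2{\theta^2}I(X;\tilde Y)-\mathbb E\big(\mathbb E[f(Y)|\tilde Y]\big)^2\le\theta^2.\tag{8}$$

Letting $\theta\to0$ proves the claim. Corollary 1 follows by comparing the Fisher matrices term by term. □

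The next lemma shows that label information grows almost linearly, or faster, with exposure while the intensity cannot be resolved.

**Lemma 1.** *Let $\Lambda\in[a,b]$ with $a>0$, and put $h=(\sqrt b-\sqrt a)^2$. Let $N_t\sim\mathrm{Pois}(t\Lambda)$ given $(X,\Lambda)$, and let $g(t)=I(X;N_t)$. If $48hw\le\gamma\le1$, then $g((2+\gamma)w)\ge2g(w)$.*

**Proof.** We first show that $g''\ge-8hg'$. Put

$$m_k=\mathbb E[\Lambda^ke^{-t\Lambda}|X],\qquad u_k=\frac{m_{k+1}}{m_k},\qquad v_k=\frac{\mathbb E\,m_{k+1}}{\mathbb E\,m_k}.$$

Then $u_k$ and $v_k$ are the posterior means of $\Lambda$ given $N_t=k$, with and without $X$. By (3),

$$g'(t)=\mathbb E\sum_{k\ge0}\frac{t^k}{k!}\,m_k\,\ell(u_k,v_k).$$

Let $\omega_k=u_{k+1}-u_k$ and $\bar\omega_k=v_{k+1}-v_k$. Each is a posterior variance divided by the corresponding mean. A law on $[a,b]$ with mean $u$ has variance at most $(b-u)(u-a)\le hu$, so both lie in $[0,h]$.

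We have $\partial_tm_k=-u_km_k$, $\partial_tu_k=-u_k\omega_k$ and $\partial_tv_k=-v_k\bar\omega_k$. The series and its termwise derivative converge locally uniformly. Hence $g''=\mathbb E\sum_k(t^k/k!)\,m_kT_k$, where, omitting the index $k$,

$$T=u\big[\ell(u+\omega,v+\bar\omega)-\ell(u,v)-\omega\log(u/v)\big]+\bar\omega(u-v).$$

Suppose $u\le4v$. By convexity, the bracket is at least $\bar\omega(1-u/v)$. With (6), this gives $T\ge-\bar\omega(u-v)^2/v\ge-8h\,\ell(u,v)$.

Suppose $u>4v$. Then $h\ge(\sqrt u-\sqrt v)^2\ge u/4$ and $u\log(u/v)\le3\ell(u,v)$. Dropping the nonnegative terms gives $T\ge-7h\,\ell(u,v)$.

It follows that $e^{8ht}g'(t)$ is nondecreasing. Put $w'=(2+\gamma)w$. Then

$$g(w)\le we^{8hw}g'(w),\qquad g(w')-g(w)\ge(1+\gamma)we^{-8h(w'-w)}g'(w).$$

Since $e^{8hw'}\le e^{\gamma/2}\le1+\gamma$, we obtain $g(w')-g(w)\ge g(w)$. □

**Lemma 2.** *Let $\Lambda\in[1,R]$, and let $N_t\sim\mathrm{Pois}(t\Lambda)$ given $(X,\Lambda,Z)$. Suppose that a function $\hat\Lambda$ of $Z$ satisfies $\|\Lambda-\hat\Lambda\|_{L^q}\le\sigma$, where $q\ge8$ and $192w\sigma^2\le\gamma\le1$. Then*

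$$\tfrac12I(X;N_{(2+\gamma)w}|Z)\ge I(X;N_w|Z)-2^{-q/2}.$$

**Proof.** We may clip $\hat\Lambda$ to $[1,R]$. Let $B$ be the indicator of $|\Lambda-\hat\Lambda|>2\sigma$, so that $\mathbb P(B=1)\le2^{-q}$. Write $I(X;N_t|Z,B)=g_0(t)+g_1(t)$ for the contributions of $B=0$ and $B=1$. This differs from $I(X;N_t|Z)$ by at most $H(B)\le2^{-q}(1+q\log2)$.

Given $Z$ and $B=0$, the intensity lies in an interval of length at most $4\sigma$ inside $[1,R]$. Thus $h\le4\sigma^2$, and Lemma 1 gives $g_0((2+\gamma)w)\ge2g_0(w)$.

For $B=1$, use $\mathrm{Pois}(w\hat\Lambda)$ as a reference law. By (6),

$$g_1(w)\le w\,\mathbb E[(\Lambda-\hat\Lambda)^2B]\le4w\sigma^22^{-q}\le2^{-q}.$$

The total loss is at most $g_1(w)+\frac32H(B)\le2^{-q/2}$. □

**Lemma 3.** *Suppose that*

$$\|e^TY\|_{L^q}\le q\sqrt{e^TSe}\qquad\text{for all }e\in\mathbb R^n,\ q\ge2.\tag{9}$$

*Then the procedure of Section 3.2 stops almost surely. Its output satisfies (5), and each expected weight grows by a factor of at most $1+\varepsilon$. The probability that the signal information of the current design ever exceeds $x$ is at most $(1+\varepsilon)I(Y;\tilde Y)/x$.*

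**Proof.** *One step.* Let row $i$ be selected when $M$ rows remain, and put $q=q_M$. Since $\gamma_M\le1$, we have $\lambda_i\le1/4$. The ridge regression formula and the Sherman–Morrison identity give

$$\min_x\Big\{\|x\|^2+\Big\|b_i-\sum_{j\ne i}x_jb_j\Big\|^2\Big\}=\frac{\lambda_i}{1-\lambda_i}\le2\lambda_i.$$

At the minimizer, set $c_j=x_j/\sqrt{w_iw_j}$ and $e=a_i-\sum_{j\ne i}c_jw_ja_j$. With $\rho^2=2R\lambda_i/w_i$, we get

$$e^TSe\le\rho^2,\qquad R\sum_{j\ne i}w_jc_j^2\le\rho^2.$$

We estimate $\Lambda=a_i^TY$ by the standard median of means. Assign each photon of the other counts at random to one of $k=2q+1$ groups, and let $Z$ be the resulting split counts. The splitting adds no information. In group $s$, form $k\sum_{j\ne i}c_j\tilde Y_j^{(s)}$. Given $Y$, these $k$ estimates are independent, with mean $\Lambda-e^TY$ and variance at most $k\rho^2$.

By Chebyshev's inequality and a union bound over subsets of groups, their median $\hat\Lambda$ deviates from this mean by more than $x\sqrt k\rho$ with probability at most $(2/x)^k$. Integrating the tail bounds the $L^q$ norm of the deviation by $4\sqrt k\rho\le3q\rho$. With (9), we obtain $\|\Lambda-\hat\Lambda\|_{L^q}\le\sigma:=4q\rho$.

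Now $192w_i\sigma^2\le192\cdot64\,q^2RD/M\le\gamma_M$. By Lemma 2 and the chain rule, the step lowers the expected label information by at most $2^{-q/2}\le\delta/(16M^2)$.

*All steps.* The expected number of steps at each value of $M$ is at most two. The expected loss after any fixed number of steps is therefore at most $\delta$.

If there are initially $M_0$ rows, the procedure is still running after $s$ steps with probability at most $(s+1)^{M_0}2^{-s}$. Each step increases $A$ by a factor of at most $1+2\lambda_i\le3/2$ in the semidefinite order. By (6) and (9), the information of the current design is at most $\sum_jw_j\mathbb E(a_j^TY)^2\le4R\,\mathrm{tr}A$. The contribution of unfinished runs thus tends to zero as $s\to\infty$. This proves the first inequality in (5).

*Upper bounds.* Let $V$ be either one weight $w_j$ or the signal information of the current design. Let $\Delta_i\ge0$ be the decrease in $V$ when row $i$ is deleted. In both cases $\sum_i\Delta_i\le V$, and multiplying $w_i$ by $2+\gamma_M$ increases $V$ by at most $(1+\gamma_M)\Delta_i$.

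For a weight these two facts are immediate. For the information, the first follows from the chain rule and conditional independence of the counts. The second follows from concavity in one exposure: the derivative (7) is nonincreasing, because a longer exposure can be thinned to a shorter one.

Let $\bar\Delta\le2V/M$ be the mean of $\Delta_i$ over the eligible rows, and put $\eta_M=8\gamma_M/M$. Then

$$\tfrac12\big(V+(1+\gamma_M)\bar\Delta\big)+\tfrac12e^{-\eta_M}(V-\bar\Delta)\le V+\frac{\gamma_MV}M-\frac{\eta_MV}8=V.$$

Hence $V\exp(\sum_{m<M'\le M}\eta_{M'})$ is a nonnegative supermartingale. It is at least $V$, and it starts at no more than $1+\varepsilon$ times the initial value of $V$. Fatou's lemma and the maximal inequality give the remaining claims. □

**Proof of Theorem 2.** Let $P$ be the projection onto $\mathrm{span}\,K$. Take $S=(\max_{y\in K}\|y\|^2)P$ and $D=r$. Condition (9) holds for every source on $K$. Since $\sum_j\lambda_j=\mathrm{tr}(I-A^{-1})\le r$, the procedure stops only when $M\le m$. Lemma 3 and (4) give the row count and (5). For the MMSE, center $f$ and apply (8) with $\theta^2=\sqrt\delta$. □

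**Proof of Theorem 3.** We may assume that the rank equals $r$. Project the $a_j$ onto $\mathrm{span}\,K$ and work in the $r$-dimensional span of the projections. Put

$$G=\sum_jw_ja_ja_j^T,\qquad p_j=w_ja_j^TG^{-1}a_j/r.$$

Draw $m$ rows independently with probabilities $p_j$, and give each draw of row $j$ the weight $w_j/(mp_j)$. Let $\hat F$ be the resulting Fisher matrix, whose mean is the Fisher matrix $F$ of $\Phi$.

Since $F(y)\succeq G/R$, each summand of $\hat F(y)$ is at most $(r/m)G\preceq(Rr/m)F(y)$. Let $\eta=\varepsilon/10$. For fixed $y$, the matrix Chernoff bound [23] gives

$$(1-\eta)F(y)\preceq\hat F(y)\preceq(1+\eta)F(y)\tag{10}$$

except with probability $2r\exp(-\eta^2m/(3Rr))$.

The vectors $(a_j^Ty)_j$, $y\in K$, lie in a sup-norm ball of radius $R$ in a space of dimension $r$. They contain an $\eta$-net of size at most $(1+2R/\eta)^r$. For the stated $m$, (10) holds on the whole net with probability at least $1-\eta$. Condition on this event.

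Moving to a net point changes each $a_j^Ty\ge1$ by a factor of at most $1+\eta$. After multiplying all weights by $(1+\eta)^2/(1-\eta)$, we obtain a design with $F\preceq F'\preceq(1+\varepsilon)F$ on $K$. Theorem 1 gives both dominations, and $y^TF(y)y=\mathbf 1^T\Phi y$ gives the photon bound. Each conditional expected weight grows by a factor of at most $(1+\eta)^2/(1-\eta)^2\le1+\varepsilon$. □

**Proof of Theorem 4.** *Construction.* Let $J$ be the largest power of two with $71J\le R$, and put $k=6\log_2(2J)$. The Gilbert–Varshamov bound gives a binary linear code $\mathcal C$ of length $k$, with $J$ words and minimum distance at least $k/4$.

In part (a), take $d=\lfloor10^{-6}/\varepsilon\rfloor$ and $B=1$. In part (b), take $d=\lfloor10^{-6}/\varepsilon^2\rfloor$ and $B=\lfloor r/4\rfloor$. Let $p$ be the largest multiple of $d$ not exceeding $r/4$. For small $c$, we have $d\ge1$, $p\ge r/8$ and $k+1\le r/4$.

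Take the disjoint union of $p/d$ complete bipartite graphs with $d$ vertices on each side. Let $g_e\in\mathbb R^{2p}$ be the indicator vector of the endpoints of edge $e$. The $n=JBpd$ pixels are the triples $\alpha=(\sigma,b,e)$, with $\sigma\in\mathcal C$ and $1\le b\le B$. Define

$$y_\alpha=z_{s\sigma}+g_e^Tx+v_b,\qquad z_{s\sigma}=4+64J\|s-\sigma\|_1/k.$$

Let $K$ be the image of $s\in[0,1]^k$, $x\in[-1,1]^{2p}$, $v\in[-1,1]^B$ under this affine map. The design $\tau I_n$ has rank at most $1+k+2p+B\le r$ and contrast at most $7+64J\le R$.

For codewords, $z_{\sigma\sigma}=4$, and $z_{s\sigma}\ge4+16J$ when $s\ne\sigma$. In particular, $\sum_{s\ne\sigma}1/z_{s\sigma}\le1/16$. By linearity of the code, the multiset $\{z_{s\sigma}:s\in\mathcal C\}$ does not depend on $\sigma$.

It suffices to rule out a competing design with at most $n/2$ rows. Divide its matrix by $\tau$, and let $\phi_i'$ be its rows and $W_\alpha$ its column sums. Mark one largest entry in each row, and let $\Omega$ be the sum of the unmarked entries. At least $n/2$ columns have no marked entry, so

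$$\|W-\mathbf 1\|_1+\Omega\ge n/2.\tag{11}$$

All pixels have the same mean when $s$ is uniform on $\mathcal C$ and $x,v$ have mean zero. The photon constraint therefore gives

$$\textstyle\sum_\alpha W_\alpha\le(1+\varepsilon)n,\tag{12}$$

in expectation in part (a). By the Cauchy–Schwarz inequality, the Fisher matrix of the rows $\phi_i'$ is at most that of $\mathrm{diag}(W)$. We show that both terms in (11) must be small.

*The cost of pooling pixels.* Given vectors $h_\alpha$ and a random $y\in K$, put

$$\Theta(\phi)=\mathbb E\,\frac{\|\sum_\alpha\phi_\alpha h_\alpha\|^2}{\phi^Ty}.$$

This function is positively homogeneous. It is subadditive because

$$\frac{\|h\|^2}u+\frac{\|h'\|^2}{u'}-\frac{\|h+h'\|^2}{u+u'}=\frac{\|u'h-uh'\|^2}{uu'(u+u')}.\tag{13}$$

Suppose that $\Theta$ equals $\kappa$ at each coordinate vector. Suppose also that, for any two distinct pixels, (13) evaluated at their vectors and intensities has mean at least $\kappa/60$. In each row, repeatedly pair equal masses from two different entries until at most one positive entry remains. The paired mass is at least the unmarked mass, so subadditivity gives

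$$\textstyle\sum_i\Theta(\phi_i')\le\kappa\big(\sum_\alpha W_\alpha-\Omega/120\big).\tag{14}$$

*Part (a).* Let $s$ be uniform on $\mathcal C$, let $v=0$, and let $x=\xi/\sqrt{\tau d}$. The vector $\xi$ is independent of $s$ and has independent standardized binomial coordinates. At $x=0$, the Fisher matrix of the reference design with respect to $\xi$ is

$$F=\frac\zeta d\sum_eg_eg_e^T,\qquad\zeta=\sum_\sigma\frac1{z_{s\sigma}}\in\Big[\frac14,\frac5{16}\Big].$$

It does not depend on $s$, and $F\preceq I$. Let $F_s'$ and $F_s^W\succeq F_s'$ be the corresponding matrices for the competitor and for $\tau\,\mathrm{diag}(W)$.

Given $s$, every intensity is within a factor $1+o(1)$ of its value at $x=0$ as $\tau\to\infty$, uniformly over nonnegative rows. Corollary 1 and the Gaussian maximum entropy bound give

$$I(Y;\tilde Y')\le\log J+\tfrac12\mathbb E_s\log\det(I+F_s')+o(1).$$

For the reference design, $s$ can be decoded with vanishing error. By Corollary 1, its information tends to $\log J+I(\xi;F^{1/2}\xi+\mathcal N(0,I))$. The last term approaches $\frac12\log\det(I+F)$ as the binomial order grows, by the central limit theorem and lower semicontinuity of mutual information. Fix the order, and then $\tau$, sufficiently large. The hypothesis then implies

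$$\mathbb E\log\det(I+F_s')-\log\det(I+F)\ge-3\varepsilon r,\tag{15}$$

where the expectation is over $s$ and the design.

Put $Q=(I+F)^{-1}$, so that $I/2\preceq Q\preceq I$. In $\Theta$, use $h_\alpha=Q^{1/2}g_e$ and $y_\alpha=z_{s\sigma}$. The graph is edge-transitive, so $g_e^TQg_e\in[1,2]$ does not depend on $e$. Hence $\kappa=\zeta g_e^TQg_e/J$ and $p/4\le\kappa n/d\le p$.

Consider two distinct pixels, and the event that $s$ is the codeword of the first, which has probability $1/J$. If their codewords agree, (13) equals $\|h-h'\|^2/8\ge1/8$. Otherwise the intensities are $4$ and at least $20$, and (13) is again at least $1/8$. Thus (14) applies. By concavity, the left side of (15) is at most

$$\mathbb E\,\mathrm{tr}\,Q(F_s'-F)\le\frac\kappa d\Big(\varepsilon n-\frac{\mathbb E\,\Omega}{120}\Big).$$

It follows that $\mathbb E\,\Omega\le120\cdot97\,\varepsilon n<n/4$. By (11), $\mathbb E\|W-\mathbf 1\|_1\ge n/4$.

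The entry of $F_s^W-F$ at edge $e$ is $a_{se}/d$, where $a_{se}=\sum_\sigma(W_{\sigma,1,e}-1)/z_{s\sigma}$. Diagonal dominance gives $\sum_{s,e}|a_{se}|\ge\frac3{16}\|W-\mathbf 1\|_1$. Let $T$ be the symmetric matrix with entry $-\mathrm{sign}(a_{se})/(256d)$ at each edge $e$ and zeros elsewhere. Then $\|T\|\le1/256$, and the tangent bound for $\log\det$ at $(Q+T)^{-1}$ gives

$$\log\det(I+F_s^W)-\log\det(I+F)\le\mathrm{tr}\,(Q+T)(F_s^W-F)+4\|T\|_F^2.$$

Here we used $t-\log(1+t)\le t^2$ for $|t|\le1/2$. The expectation of the right side is at most

$$\varepsilon p-\frac{3p}{8192d}+\frac p{8192d}<-3\varepsilon r,$$

because $d\le10^{-6}/\varepsilon$ and $r\le8p$. This contradicts (15).

*Part (b).* Take $\tau=1$. In $\Theta$, let $h_\alpha$ be the $b$th coordinate vector of $\mathbb R^B$. Let $s\in\mathcal C$ and $x\in\{\pm1\}^{2p}$ be uniform, and let $v=0$. For $e=\{j,l\}$, the average of $1/y_\alpha$ over the two points $\pm x$ is

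$$\frac1{z_{s\sigma}}+\chi_{s\sigma}(1+x_jx_l),\qquad\chi_{s\sigma}=\frac2{z_{s\sigma}(z_{s\sigma}^2-4)}.\tag{16}$$

We have $\chi_{\sigma\sigma}=1/24$ and $\sum_{s\ne\sigma}\chi_{s\sigma}\le1/48$. Thus $J\kappa=\sum_s(1/z_{s\sigma}+\chi_{s\sigma})\le1/2$.

Again condition on $s$ being the codeword of the first of two distinct pixels, so that its intensity is in $\{2,4,6\}$.

- If their indices $b$ differ, (13) is at least $1/12$.
- If these agree and the codewords differ, the second intensity is at least $18$, and (13) is at least $1/18$.
- If only the edges differ, the intensities differ with probability at least $1/2$, and then (13) is at least $1/60$.

The mean of (13) is therefore at least $1/(120J)\ge\kappa/60$, and (14) applies. Theorem 1, used in the directions $v_b$, gives $\sum_i\Theta(\phi_i')\ge\kappa n$. With (12), we obtain $\Omega\le120\varepsilon n<n/4$.

The same Fisher inequalities give, for every $s\in\mathcal C$, every $b$ and every $x\in\{\pm1\}^{2p}$,

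$$\sum_{\sigma,e}(W_{\sigma be}-1)/y_{\sigma be}\ge0.$$

Average this over $\pm x$. By (16), the part that depends on $x$ is $\sum_ea_{sbe}x_jx_l$, where $a_{sbe}=\sum_\sigma\chi_{s\sigma}(W_{\sigma be}-1)$. Choose the signs on one side of the graph at random, and those on the other side to minimize the sum. Khintchine's inequality shows that some $x$ makes it at most $-\sum_e|a_{sbe}|/\sqrt{2d}$. Summing over $s$ and $b$, and using diagonal dominance, gives

$$J\kappa\sum_\alpha(W_\alpha-1)\ge\frac1{\sqrt{2d}}\sum_{s,b,e}|a_{sbe}|\ge\frac{\|W-\mathbf 1\|_1}{48\sqrt{2d}}.$$

By (12), $\|W-\mathbf 1\|_1\le34\varepsilon\sqrt d\,n<n/4$. This contradicts (11). □

**Proof of Theorem 5.** We use four known facts.

1. A real log-concave variable satisfies $\|\xi\|_{L^q}\le C_0q\|\xi\|_{L^2}$ for $q\ge2$, with an absolute $C_0\ge1$ [24].
2. A log-concave density on $\mathbb R^k$ with identity covariance is bounded by $C^k$. This is the slicing theorem of Klartag and Lehec [25]. Its use as a lower bound on entropy follows [26].
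3. The function $\mathcal I(Q)=I(\xi;Q^{1/2}\xi+\mathcal N(0,I))$ is nondecreasing and concave in the eigenvalues of $Q$, for fixed eigenvectors [27].
4. If $f$ is concave on $\mathbb R_+$ with $f(0)=0$, then $\mathrm{tr}f$ is subadditive on positive semidefinite matrices (Rotfel'd's inequality [28]).

Let $\mu_l$ and $\Sigma_l$ be the mean and covariance of class $l$. By Fact 1, the matrix $S=C_0^2\sum_l(\Sigma_l+\mu_l\mu_l^T)$ satisfies (9).

We first bound $\sum_j\lambda_j$ for arbitrary current weights. Put $G=\sum_jw_ja_ja_j^T$ and $Q_l=\Sigma_l^{1/2}G\Sigma_l^{1/2}/R$. Fact 4, with $f(t)=t/(1+t)$, gives

$$\sum_j\lambda_j=\mathrm{tr}f(G^{1/2}SG^{1/2}/R)\le L+C_0^2\sum_l\mathrm{tr}\min(Q_l,I).$$

In class $l$, write $Y=\mu_l+\Sigma_l^{1/2}\xi$, where $\xi$ is isotropic and log-concave on the range of $\Sigma_l$. Marginals of $\xi$ are log-concave. Fact 2 and the entropy power inequality therefore give $\mathcal I(P)\ge c\,\mathrm{tr}P$ for every orthogonal projection $P$ on this range.

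Since $\min(Q_l,I)=\int_0^1\mathbf 1\{Q_l>t\}\,dt$, Fact 3 gives $\mathcal I(Q_l)\ge c\,\mathrm{tr}\min(Q_l,I)$. Corollary 1 gives $I(Y;\tilde Y|X=l)\ge\mathcal I(Q_l)$. As $I(Y;\tilde Y|X)\le I(Y;\tilde Y)$, every current design satisfies

$$\sum_j\lambda_j\le L+C_1I(Y;\tilde Y)/\pi_0\tag{17}$$

with an absolute constant $C_1$.

If $\mathcal{ITM}(\Phi,\beta)\le0$, use the empty design. Otherwise $\beta I(Y;\tilde Y)\le\log L$. Run the procedure with

$$\delta=\frac\varepsilon2,\qquad D=L+\frac{2C_1\log L}{\pi_0\beta\varepsilon}.$$

By Lemma 3, the expected ITM falls by at most $\delta+\varepsilon\log L$. By (17), the procedure stops with more than $m$ rows only if the signal information exceeds $2\log L/(\beta\varepsilon)$. Lemma 3 bounds the probability of this event by $\varepsilon$.

On that event, output the empty design. The ITM never exceeds $\log L$, so this costs at most another $\varepsilon\log L$ in expectation. The total loss is at most $3\varepsilon\log L$. Finally, $L\le1/\pi_0$, and (4) gives the stated number of rows. □
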